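# Primal–Dual Inference without a Bias Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal–dual inference (PDI), due to Hadou, Uslu and Ribeiro, samples under average constraints by updating a Lagrange multiplier during a reverse diffusion. Its known guarantee bounds the KL divergence to a sampler that is given the optimal multiplier by $O(T^{-1/2})$ plus a floor, which stays positive even with exact scores. We prove the bound $\widetilde O(T^{-2}+N^{-1}+\varepsilon^2+\zeta^2)$. Here $T$ is the number of steps, $N$ is the ensemble size, $\varepsilon$ is the score error, and $\zeta$ is the error in predicting the posterior mean of the constraints. For affine constraints, the original updates have $\zeta=O(\varepsilon)$ and hence no floor. For nonlinear constraints, we show that the original updates can stay a constant distance from the target under every noise schedule and every step-size sequence. Changing only the constraint predictor removes this floor. The analysis needs neither strong dual concavity nor a stability assumption on the reverse process.

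## 1 Introduction

Many allocation problems ask for a randomized decision that meets its requirements in expectation. With entropy regularization, the solution is a Gibbs distribution whose energy contains an unknown Lagrange multiplier. Hadou, Uslu and Ribeiro (2026), henceforth HUR, proposed to find this multiplier while sampling. Their method, PDI, alternates a denoising step with a dual step that evaluates the constraints at Tweedie estimates of the clean samples.

The main result of HUR, their Theorem 2, compares the output law $p_T$ with the law $\widetilde p_T$ of an exact-score sampler run at the optimal multiplier. For an infinite ensemble, it gives

$$
D_{\rm KL}(p_T\|\widetilde p_T)\le O(T^{-1/2})+O\Big(\frac1T\sum_{t<T}(\chi_t^2+\delta_t^2)\Big)+O(\varepsilon^2), \tag{1}
$$

where $\chi_t^2$ is the mean squared error of the optimal denoiser and $\delta_t$ is a reverse-sampling error. The average of $\chi_t^2$ is bounded away from zero whenever a fixed fraction of the steps is noisy. Thus (1) does not show that PDI is consistent, even for one linear constraint and exact scores.

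We remove the floor by following a different quantity, the ensemble average of the *posterior mean of the constraints*. An exact denoising step preserves this quantity in expectation, and an exact dual step cannot increase its optimality residual. The multiplier therefore converges early in the pass, when it has little influence on the samples, and stays near the optimum afterwards.

Our contributions are as follows.

- **(C1)** We prove dual convergence along the whole trajectory, without a floor and for finite ensembles (Theorem 1).
- **(C2)** We replace (1) by $\widetilde O(T^{-2}+N^{-1}+\varepsilon^2+\zeta^2)$, using a smaller constant step size (Theorem 2). The bound has no floor for the original updates when the constraints are affine, or for two modified predictors when they are nonlinear (Corollary 1).
- **(C3)** We show that a modification is necessary. On an instance with one convex quadratic constraint, the original updates started at zero stay at total variation distance at least $1/5$ from the target, however they are tuned (Theorem 3).
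- **(C4)** We bound the distance to the constrained optimum itself, with no unquantified oracle error (Corollary 2).

## 2 Related Work

**Sampling with average constraints.** Multipliers can be updated along a Langevin chain (Chamon et al., 2024) or fitted during training (Khalafi et al., 2024; Smith et al., 2025). Among other sampling-time methods, Lempereur et al. (2026) approach a maximum entropy law in a large-volatility limit, Howard and Nüsken (2026) use weighted particles for distributional rewards, and Tomasi et al. (2026) bound violation and regret for discrete diffusion. To our knowledge, (1) is the best previous guarantee for PDI. The Jensen gap of Tweedie estimates is known from guidance (Chung et al., 2023), and Dandapanthula and Boffi (2026) study a related plug-in bias. Theorem 3 shows that dual feedback need not repair such a bias.

**Diffusion analysis and first-order methods.** KL rates of order $T^{-2}$ are known for unconstrained diffusion sampling (Jain and Zhang, 2025; Jiao et al., 2025). We use the posterior martingale of stochastic localization (Eldan, 2013; Benton et al., 2024), with a weak-error expansion in the manner of Talay and Tubaro (1990). Linear convergence under quadratic growth is standard (Necoara et al., 2019). So is the monotonicity of the projected-gradient residual for a fixed objective (Taylor et al., 2018), which we extend to an objective that moves with the samples. The oracle comparison, its reduction to a sum of score differences, and the covariance formula for the sensitivity of the score are taken from HUR.

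## 3 Constrained Diffusion Models

Let $\mathcal X\subset\mathbb R^p$ be compact and convex with nonempty interior, and suppose $\|y\|\le D$ on $\mathcal X$. Let $f_0:\mathcal X\to\mathbb R$ and $f:\mathcal X\to\mathbb R^d$ be bounded and measurable, with $\|f\|\le R$. For $\beta>0$, the target $\mu^\star$ solves

$$
\min_{\mu\in\mathcal P(\mathcal X)}\ \mathbb E_\mu[f_0]-\beta\mathcal H(\mu)\quad\text{subject to}\quad \mathbb E_\mu[f]\preceq0,
$$

where $\mathcal H$ is differential entropy. Put $E(y,\lambda)=(f_0(y)+\lambda^\top f(y))/\beta$, and let $\mu_\lambda\propto e^{-E(\cdot,\lambda)}$ on $\mathcal X$. The dual function $g(\lambda)=-\beta\log\int_{\mathcal X}e^{-E(y,\lambda)}dy$ satisfies

$$
\nabla g(\lambda)=\mathbb E_{\mu_\lambda}[f],\qquad 0\preceq-\nabla^2g(\lambda)=\beta^{-1}\operatorname{Cov}_{\mu_\lambda}(f)\preceq LI,\qquad L:=R^2/\beta .
$$

Under Slater's condition, $g$ attains its maximum $g^\star$ over $\mathbb R^d_+$, and $\mu^\star=\mu_{\lambda^\star}$ for every maximizer $\lambda^\star$ (Chamon et al., 2024; HUR, Proposition 1). Fix a box $\Lambda=[0,\lambda_{\max}]^d$ containing a maximizer, and let $\Lambda^\star$ be the set of maximizers in $\Lambda$.

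**Proposition 1 (Quadratic growth).** *There is $\vartheta\in(0,L]$ such that $g^\star-g(\lambda)\ge\frac\vartheta2\operatorname{dist}^2(\lambda,\Lambda^\star)$ on $\Lambda$. If $\Sigma=\operatorname{Cov}_{\mu^\star}(f)$ is nonsingular, one may take $\vartheta=\sigma_{\min}(\Sigma)/(\beta+R\sqrt d\,\lambda_{\max})$.*

Appendix A.7 has the proof. This property replaces strong concavity, which fails for redundant constraints and for two-sided bounds on the same statistic.

### 3.1 Primal–Dual Inference

Consider the forward process $y_\tau=\sqrt{a_\tau}\,y_{\tau-1}+\sqrt{b_\tau}\,\epsilon_\tau$, with $y_0\sim\mu_\lambda$ and $a_\tau=1-b_\tau\in(0,1)$. Set

$$
\alpha_\tau^2=\prod_{s\le\tau}a_s,\qquad \sigma_\tau^2=1-\alpha_\tau^2,\qquad \mathrm{SNR}_\tau=\alpha_\tau^2/\sigma_\tau^2 .
$$

For $0\le t<T$, let $\pi_t(\cdot|x,\lambda)$ be the law of $y_0$ given $y_{T-t}=x$. The denoiser, the exact score and the posterior mean of the constraints are

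$$
m_t(x,\lambda)=\mathbb E_{\pi_t}[y_0],\qquad s_t(x|\lambda)=\frac{\alpha_{T-t}m_t(x,\lambda)-x}{\sigma_{T-t}^2},\qquad F_t(x,\lambda)=\mathbb E_{\pi_t}[f(y_0)].
$$

An ensemble of $N$ independent standard Gaussian vectors $x_0^i$ shares a multiplier, started at any $\lambda_0\in\Lambda$. Given a score model $s_\theta$ and a constraint predictor $\widehat F_t$, we iterate

$$
x_{t+1}^i=\frac{x_t^i+b_{T-t}\,s_\theta(x_t^i,t,\lambda_t)}{\sqrt{a_{T-t}}}+\sqrt{b_{T-t}}\,\epsilon_t^i,\qquad
\lambda_{t+1}=\Pi_\Lambda\big[\lambda_t+\eta_t\langle\widehat F_t(\cdot,\lambda_t)\rangle_t\big]. \tag{2}
$$

The $\epsilon_t^i$ are independent standard Gaussians, $\Pi$ is Euclidean projection, and $\langle\cdot\rangle_t$ is the average over the ensemble at time $t$. We write $p_t$ for the law of one sample. The case $N=\infty$ means $\langle\cdot\rangle_t=\mathbb E_{p_t}[\cdot]$ and is the one HUR analyze. The oracle law $\widetilde p_T$ is the output of the primal update with exact scores and $\lambda_t\equiv\lambda^\star$.

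We consider three predictors.

- The **Tweedie predictor** is $\widehat F_t=f\big(\Pi_{\mathcal X}[(x+\sigma_{T-t}^2s_\theta)/\alpha_{T-t}]\big)$. With it, (2) is the original PDI.
- A **posterior predictor** estimates $F_t$ directly, for example through $d$ extra outputs of the score network. HUR obtain score targets by reweighting Gaussian candidates for $y_0$. Averaging $f$ with the same weights gives targets for $F_t$.
- The **lookahead predictor** runs a copy of the sample to time $T$, with fresh noise and the multiplier frozen at $\lambda_t$. It returns $f\circ\Pi_{\mathcal X}$ at the endpoint.

Our default is a constant step $\eta_t=\eta\le1/L$. We also allow *batched* steps. Split $\{0,\dots,T-1\}$ into consecutive blocks of length at most $1/(\eta L)$. At the first index of a block, let $\eta_t$ be $\eta$ times its length, and let $\eta_t=0$ elsewhere. Blocks of length one give the constant step.

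## 4 Convergence Analysis

The assumptions are stated in Appendix A.1. They introduce a schedule constant $c_b$, which may grow with $T$, the score error $\varepsilon$, and the error $\zeta$ of $\widehat F_t$ relative to $F_t$. Define

$$
\mathcal E=\alpha_T+\frac{c_b^2\log(eT)}T+\sqrt{\frac{c_b}N}+\varepsilon+(1+\eta T)\,\zeta .
$$

The letter $K$ denotes constants bounded by a universal polynomial in $p,d,D,R,\|f_0\|_\infty,\lambda_{\max},1/\beta$ and $1/\vartheta$. They do not depend on $T$, $N$, the step sizes or the schedule.

**Theorem 1 (Dual Convergence).** *Let Assumptions 1–3 hold, and use constant or batched steps with $16c_b/(\vartheta T)\le\eta\le1/L$. Then, for all $0\le t\le T$,*

$$
\alpha_{T-t}^2\;\mathbb E\operatorname{dist}^2(\lambda_t,\Lambda^\star)\le K(1+\eta T)^2\mathcal E^2 .
$$

We prove this in Appendix A.3. The weight $\alpha_{T-t}^2$ equals one at the last iterate. It permits large multiplier errors only at low SNR, where the sensitivity of the score to the multiplier is correspondingly small.

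For explicit rates we use the *geometric schedule*

$$
\mathrm{SNR}_\tau=T^{\,2-4(\tau-1)/(T-1)},\qquad c_b=8\log T,\qquad \eta=\kappa c_b/T, \tag{3}
$$

where $\kappa\ge16/\vartheta$ is fixed and $T$ is large enough that $\eta\le1/L$. The notation $\widetilde O$ hides powers of $\log T$ and constants depending on the instance and on $\kappa$.

**Theorem 2 (Primal Convergence).** *Under the conditions of Theorem 1,*

$$
D_{\rm KL}(p_T\|\widetilde p_T)\le K\,c_b\log(eT)\,(1+\eta T)^2\mathcal E^2 .
$$

*If $f$ is $L_f$-Lipschitz, the leading factor $\log(eT)$ can be replaced by $1+L_f^2$. In particular, under (3),*

$$
D_{\rm KL}(p_T\|\widetilde p_T)=\widetilde O\big(T^{-2}+N^{-1}+\varepsilon^2+\zeta^2\big). \tag{4}
$$

See Appendix A.4 for the proof. With a posterior predictor, (4) applies to all bounded measurable constraints in a single pass. The other two predictors need only the score model of HUR.

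**Corollary 1 (Predictors based on the score).** *Assume (3), Assumption 1 and the score bound in Assumption 3. Let $f$ be Lipschitz.*

*(a) The Tweedie predictor satisfies (4) with $\zeta=L_f\varepsilon+2J$, where $J$ is the uniform distance on $\mathcal X$ from $f$ to the affine maps. For affine constraints, the original PDI therefore attains $\widetilde O(T^{-2}+N^{-1}+\varepsilon^2)$.*

*(b) Suppose the score bound also holds along the lookahead runs. With batched steps, the lookahead predictor attains $\widetilde O(T^{-2}+N^{-1}+\varepsilon^2)$ using $O(T\log T)$ score evaluations per sample.*

To compare directly with (1), take the Tweedie predictor, Lipschitz $f$, $N=\infty$ and a fixed $c_b$. With $\eta=\kappa c_b/T$, Theorem 2 gives

$$
D_{\rm KL}(p_T\|\widetilde p_T)=O\big(T^{-2}\log^2T+\alpha_T^2+J^2+\varepsilon^2\big).
$$

The denoising error $\chi_t^2$ no longer appears, and the initialization term $\alpha_T^2$ becomes negligible once $c_b$ grows as in (3). The step size $\eta\propto T^{-1/2}$ of HUR is also admissible. On the geometric schedule it gives $\widetilde O(T^{-1})$ when $\varepsilon=\zeta=0$ and $N=\infty$, but our bound then amplifies any model error.

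The next result shows that the Tweedie predictor does have a floor for nonlinear constraints.

**Theorem 3 (Lower Bound).** *For each $\lambda_{\max}\ge1$, there is an instance on a rectangle in $\mathbb R^2$ with one convex quadratic constraint, a Slater point, a dual function that is strongly concave on $\Lambda$, and $\lambda^\star=1$, such that the following holds. Run (2) with exact scores, the Tweedie predictor, $N=\infty$ and $\lambda_0=0$. For every $T$, every noise schedule and all step sizes $\eta_t\ge0$,*

$$
\mathrm{TV}(p_T,\mu^\star)\ge1/5 .
$$

*On the geometric noise schedule, $\liminf_{T\to\infty}D_{\rm KL}(p_T\|\widetilde p_T)\ge2/25$.*

In this instance, given in Appendix A.6, the Tweedie estimates appear feasible until it is too late to move one of the coordinates. On the same instance, with the tuning (3), the exact posterior predictor attains $\widetilde O(T^{-2})$.

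## 5 Conclusions

When the dual step uses the posterior mean of the constraints, finding the multiplier during sampling costs $\widetilde O(T^{-2})$ in KL divergence, apart from ensemble and model errors. This is the order of the discretization error of unconstrained diffusion sampling. The Tweedie predictor suffices for affine constraints and can fail for quadratic ones. We have not optimized the constants or proved that the exponent two is optimal for PDI. We treat the errors of learned models as given, and we report no experiments.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
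- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- L. Chamon, M. Karimi and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. arXiv:2411.00568, 2024.
- H. Chung, J. Kim, M. McCann, M. Klasky and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- S. Dandapanthula and N. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- S. Hadou, Y. B. Uslu and A. Ribeiro. Constrained diffusion models with primal-dual inference. arXiv:2606.17192, 2026.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Howard and N. Nüsken. A mean-field framework for inference-time distributional control of diffusion models. arXiv:2608.08770, 2026.
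- N. Jain and T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306, 2025.
- Y. Jiao, Y. Zhou and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.
- S. Khalafi, D. Ding and A. Ribeiro. Constrained diffusion models via dual training. *NeurIPS*, 2024.
- E. Lempereur, N. Cuvelle-Magar, F. Coeurdoux, S. Mallat and E. Vanden-Eijnden. MGD: Moment guided diffusion for maximum entropy generation. arXiv:2602.17211, 2026.
- I. Necoara, Y. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.
- H. Smith, N. Diamant and B. Trippe. Calibrating generative models to distributional constraints. arXiv:2510.10020, 2025.
- D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.
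- A. Taylor, J. Hendrickx and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.*, 2018.
- F. Tomasi, D. Moor, A. Wang and M. Lalmas. Primal-dual guided decoding for constrained discrete diffusion. arXiv:2605.09749, 2026.

## Appendix A. Analytical Proofs

Write $\bar\alpha_t=\alpha_{T-t}$, $\bar\sigma_t=\sigma_{T-t}$ and $S_t=\mathrm{SNR}_{T-t}$. Within a single step $t$, the symbols $a,b,\alpha,\sigma$ have index $T-t$, and $\alpha',\sigma'$ have index $T-t-1$. Thus $\alpha=\sqrt a\,\alpha'$ and $\sigma^2=a\sigma'^2+b$. Set

$$
r_t=b/\sigma^2,\qquad \ell_t=b\alpha'/\sigma .
$$

Let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and define

$$
\Delta_t=\operatorname{dist}(\lambda_t,\Lambda^\star),\qquad A_t=\bar\alpha_t\|\Delta_t\|_{L^2},\qquad U_t=\max_{j\le t}A_j,
$$

$$
G_t=\langle F_t(\cdot,\lambda_t)\rangle_t,\qquad \xi_t=\langle\widehat F_t(\cdot,\lambda_t)\rangle_t-G_t,\qquad G^\star=\mathbb E_{\mu^\star}[f].
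$$

The functions $s_t(\cdot|\lambda^\star)$ and $F_t(\cdot,\lambda^\star)$ depend only on $\mu^\star$. We may therefore choose $\lambda^\star\in\Lambda^\star$ afresh in each estimate.

Let $\mathcal F_t$ be generated by the ensemble up to time $t$ and by any auxiliary noise of the predictor. That noise is i.i.d. across samples and independent of the $x_0^i$ and $\epsilon_j^i$. Note that $\lambda_{t+1}$ is $\mathcal F_t$-measurable. For $N=\infty$, the averages also integrate out the auxiliary noise, so the multipliers are deterministic and the martingale terms below vanish.

### A.1 Assumptions

**Assumption 1 (Strict feasibility).** Some distribution on $\mathcal X$ with finite entropy satisfies $\mathbb E[f]\prec0$, and $\Lambda$ contains a dual maximizer.

**Assumption 2 (Noise schedule).** For some $c_b\ge1$ and all $\tau$, we have $b_\tau\le c_b/T$ and $b_\tau/\sigma_\tau^2\le c_b/\tau$.

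The first inequality is assumed by HUR. The second is an added condition that excludes abrupt jumps. Both hold with $c_b=c+2$ if $b_\tau\le c/T$ and $b_\tau/\tau$ is nonincreasing, which covers $b_\tau=u+v\tau$ with $u,v\ge0$. Indeed,

$$
\sigma_\tau^{-2}\le1+\Big(\sum_{s\le\tau}b_s\Big)^{-1}\le1+\frac2{\tau b_\tau}.
$$

They also hold for (3). In that case $b_\tau/\sigma_\tau^2=1-\mathrm{SNR}_\tau/\mathrm{SNR}_{\tau-1}$ for $\tau\ge2$, so

$$
r_t\le c_b/T\quad(t\le T-2),\qquad b_1\le T^{-2},\qquad\alpha_T\le T^{-1}. \tag{5}
$$

**Assumption 3 (Accuracy along the run).** For all $t<T$,

$$
\mathbb E\big\langle\|s_\theta(\cdot,t,\lambda_t)-s_t(\cdot|\lambda_t)\|^2\big\rangle_t\le\varepsilon^2 .
$$

Moreover, $\bar\alpha_t\|\xi_t\|_{L^2}\le\zeta$ whenever $\eta_t>0$.

The step-size condition of Theorem 1 implies $b_\tau\le\eta\vartheta/16\le1/16$. We will also use

$$
\sum_{j<t}r_j^2\le\frac{c_b^2}{T-t},\qquad\sum_{j<t}r_j\le c_b\log\frac T{T-t},\qquad\sum_{j<t}\ell_j\le4\bar\alpha_t . \tag{6}
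$$

The first two bounds hold for $t<T$ because $r_j\le c_b/(T-j)$. The third holds for $t\le T$, because $b\alpha'\le2(\alpha'-\alpha)$ gives $\ell_j\le2(\arcsin\bar\alpha_{j+1}-\arcsin\bar\alpha_j)$.

### A.2 Gradient Bias

In the coordinate $z=\alpha x/\sigma^2$, the posterior is

$$
\pi_t(dy|x,\lambda)\propto\exp\big(z^\top y-S_t\|y\|^2/2\big)\,\mu_\lambda(dy). \tag{7}
$$

Lemma 5 in Appendix A.7 gives a constant $1\le V\le K$ such that every 1-Lipschitz function has variance at most $V\sigma^2$ under (7), for all $x$ and all $\lambda\in\Lambda$.

Differentiating (7) gives $\nabla_\lambda F_t=-\operatorname{Cov}_{\pi_t}(f)/\beta$ and $\nabla_\lambda m_t=-\operatorname{Cov}_{\pi_t}(y,f)/\beta$. By Cauchy–Schwarz, $\|\nabla_\lambda s_t\|_{\rm op}\le R\sqrt V\alpha/(\beta\sigma)$. Hence

$$
\gamma_t:=\Big(\mathbb E\big\langle\|s_\theta(\cdot,t,\lambda_t)-s_t(\cdot|\lambda^\star)\|^2\big\rangle_t\Big)^{1/2}\le\varepsilon+KA_t/\bar\sigma_t . \tag{8}
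$$

If $f$ is $L_f$-Lipschitz, the variance bound also applies to $f$, and $\gamma_t\le\varepsilon+KL_fA_t$.

For $t\le T-2$, consider one reverse step with score error $u$:

$$
x^+=a^{-1/2}\big(x+b(s_t(x|\lambda)+u)\big)+\sqrt b\,\epsilon .
$$

Put $h=h_t=S_{t+1}-S_t=b\alpha'^2/(\sigma^2\sigma'^2)$. Substitution shows that $z^+=\alpha'x^+/\sigma'^2$ satisfies

$$
z^+=z+h\,m_t(x,\lambda)+\frac{b\alpha'}{\sqrt a\,\sigma'^2}\,u+\sqrt{h+h^2\sigma^2}\;\epsilon,
\qquad h+h^2\sigma^2=\frac{h\sigma^2}{\sigma'^2}. \tag{9}
$$

**Lemma 1 (Approximate martingale).** *Let $\varphi$ be a measurable vector-valued function on $\mathcal X$ with $\|\varphi\|\le1$. Fix $\lambda\in\Lambda$, and write $\varphi_t(x)=\mathbb E_{\pi_t(\cdot|x,\lambda)}[\varphi]$. For $t\le T-2$ and all $x,u$,*

$$
\|\mathbb E\varphi_{t+1}(x^+)-\varphi_t(x)\|\le8pV^2r_t^2+\sqrt{2V}\,\ell_t\|u\|,
$$

$$
\mathbb E\|\varphi_{t+1}(x^+)-\mathbb E\varphi_{t+1}(x^+)\|^2\le2Vr_t .
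$$

*Proof.* The left sides are at most $2$ and $1$, so we may assume $r_t\le1/2$. Then $\sigma'^2\ge a\sigma'^2\ge\sigma^2/2$.

For a unit vector $v$, let $\psi$ be $v^\top\varphi_{t+1}$ as a function of the $z$ coordinate. By (7), with moments taken under $\pi_{t+1}$,

$$
\nabla\psi=\operatorname{Cov}(y,v^\top\varphi),\qquad
\nabla^2\psi=\mathbb E\big[(v^\top\varphi-\psi)(y-m_{t+1})(y-m_{t+1})^\top\big].
$$

Thus $\|\nabla\psi\|\le\sqrt V\sigma'$ and $\|\nabla^2\psi\|_{\rm op}\le2V\sigma'^2$.

Under the forward process and given $y_0=y$, the $z$ coordinates at times $t$ and $t+1$ are jointly Gaussian. Their means are $S_ty$ and $S_{t+1}y$, their covariances are $S_tI$ and $S_{t+1}I$, and their cross-covariance is $S_tI$. Their difference is therefore $\mathcal N(hy,hI)$ and is independent of the first. The Markov and tower properties give

$$
v^\top\varphi_t(x)=\mathbb E\,\psi(z+hY+\sqrt h\,\epsilon'),\qquad Y\sim\pi_t(\cdot|x,\lambda),
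$$

which holds for every $x$ by continuity. When $u=0$, (9) gives

$$
v^\top\mathbb E\varphi_{t+1}(x^+)=\mathbb E\,\psi(z+hm_t+h\sigma\epsilon''+\sqrt h\,\epsilon').
$$

Here $\epsilon',\epsilon''$ are independent standard Gaussians, independent of $Y$. Expand both expressions about $z+hm_t+\sqrt h\,\epsilon'$. The linear terms have mean zero, so the two expressions differ by at most

$$
V\sigma'^2h^2(pV\sigma^2+p\sigma^2)\le\frac{2pV^2b^2}{\sigma^2\sigma'^2}\le4pV^2r_t^2 .
$$

The shift by $u$ adds at most $\sqrt V\,b\alpha'\|u\|/(\sqrt a\,\sigma')\le\sqrt{2V}\ell_t\|u\|$. This proves the first claim.

The Jacobian of $\varphi_{t+1}$ in $z$ has squared Frobenius norm at most $V\sigma'^2\operatorname{tr}\operatorname{Cov}(\varphi)\le V\sigma'^2$. By (9) and the Gaussian Poincaré inequality, the variance in the second claim is at most $Vh\sigma^2\le Vb/\sigma'^2\le2Vr_t$. ∎

Given $\mathcal F_t$, the samples move independently. For $t\le T-2$ and any $\mathcal F_t$-measurable $\lambda\in\Lambda$, Lemma 1 therefore gives

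$$
\langle F_{t+1}(\cdot,\lambda)\rangle_{t+1}=\langle F_t(\cdot,\lambda)\rangle_t+e_t+M_t, \tag{10}
$$

where $e_t$ is $\mathcal F_t$-measurable, $\mathbb E[M_t|\mathcal F_t]=0$, and

$$
\|e_t\|\le Kr_t^2+K\ell_t\big\langle\|s_\theta(\cdot,t,\lambda_t)-s_t(\cdot|\lambda)\|\big\rangle_t,\qquad \mathbb E\|M_t\|^2\le Kr_t/N .
$$

We record two more facts. Bounding the density in (7) from below gives

$$
\mathrm{TV}\big(\pi_t(\cdot|x,\lambda),\mu_\lambda\big)\le2D\|z\|+D^2S_t. \tag{11}
$$

Next, let $u_j^i$ be the score error of sample $i$ at multiplier $\lambda_j$. Summing (9) gives, for $t<T$,

$$
z_t^i=n_t^i+\sum_{j<t}h_j\,m_j(x_j^i,\lambda_j)+\sum_{j<t}\frac{b_{T-j}\bar\alpha_{j+1}}{\sqrt{a_{T-j}}\,\bar\sigma_{j+1}^2}\,u_j^i . \tag{12}
$$

The $n_t^i$ collect the initial value and the noise. They are i.i.d. centered isotropic Gaussians with coordinate variance at most $S_t/\bar\sigma_t^2$. The first sum has norm at most $DS_t$.

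**Lemma 2 (Bias at low SNR).** *Fix $\alpha_\circ\in(0,1/2]$, and let $k$ be the first index with $\bar\alpha_k>\alpha_\circ$. Set $B_t=\langle F_t(\cdot,\lambda^\star)\rangle_t-G^\star$. Under the conditions of Theorem 1, there is $K_1\le K$, independent of $\alpha_\circ$, such that*

$$
\|B_t\|_{L^2}\le K_1(\mathcal E+U_t)\quad(t\le k),\qquad
\|G_t-\nabla g(\lambda_t)\|_{L^2}\le K_1(\mathcal E+U_t)\quad(t<k).
$$

*Proof.* Since $b_1\le1/16$, we have $k\le T-1$. The bound $\|B_0\|_{L^2}\le K\alpha_T$ follows from (11) if $\alpha_T\le1/2$, and from $\|B_0\|\le2R$ otherwise. This settles the case $k=0$.

If $k\ge1$, then $\bar\sigma_t^2\ge1/2$ for $t\le k$, so $r_t\le2c_b/T$ and $S_t\le2\bar\alpha_t^2$. Sum (10) with $\lambda=\lambda^\star$. By orthogonality of the $M_j$, (6) and (8),

$$
\|B_t\|_{L^2}\le K\Big(\alpha_T+\frac{c_b^2}T+\sum_{j<t}\ell_j\gamma_j+\sqrt{\frac{c_b}N}\Big)\le K(\mathcal E+U_t).
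$$

For $j<k$, the coefficient of $u_j^i$ in (12) is at most $3\ell_j$. Hence $\langle\|z\|\rangle_t\le K\bar\alpha_t+Q_t$, where

$$
Q_t=\big|\langle\|n_t\|\rangle_t-\mathbb E\|n_t^1\|\big|+3\sum_{j<t}\ell_j\langle\|u_j\|\rangle_j,
\qquad\|Q_t\|_{L^2}\le K(N^{-1/2}+\varepsilon).
$$

Covariance matrices of $f$ under two laws differ in operator norm by at most $5R^2$ times their total variation distance. By (11), it follows that

$$
\|\langle\nabla_\lambda F_t(\cdot,\lambda)\rangle_t-\nabla^2g(\lambda)\|_{\rm op}\le K(\bar\alpha_t+Q_t)\qquad\text{for all }\lambda\in\Lambda .
$$

Integrate along the segment from the nearest $\lambda^\star$ to $\lambda_t$, and use $\Delta_t\le\sqrt d\,\lambda_{\max}$. This gives

$$
\|G_t-\nabla g(\lambda_t)-B_t\|\le K\bar\alpha_t\Delta_t+KQ_t .
$$

Taking $L^2$ norms proves the second claim. ∎

### A.3 Dual Convergence: Proof of Theorem 1

Choose $\alpha_\circ=\min\{1/2,\vartheta/(8K_1)\}$, so that $1/\alpha_\circ\le K$. Let $k$ be as in Lemma 2.

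#### A.3.1 Contraction at low SNR

Let $\lambda^+=\Pi_\Lambda[\lambda+\eta_t\nabla g(\lambda)]$. Since $\eta_t\le1/L$, the projected-gradient inequality (Beck and Teboulle, 2009, Lemma 2.3) gives

$$
\|\lambda^+-\lambda^\star\|^2+2\eta_t\big(g^\star-g(\lambda^+)\big)\le\|\lambda-\lambda^\star\|^2 .
$$

By Proposition 1, this step multiplies the distance to $\Lambda^\star$ by at most $(1+\eta_t\vartheta)^{-1/2}\le1-\eta_t\vartheta/4$.

Let $t<k$ be the first index of a block. Nonexpansiveness of the projection and Lemma 2 give

$$
\begin{aligned}
\bar\alpha_t\|\Delta_{t+1}\|_{L^2}
&\le(1-\eta_t\vartheta/4)A_t+\eta_t\big[\zeta+\alpha_\circ K_1(\mathcal E+U_t)\big]\\
&\le(1-\eta_t\vartheta/8)U_t+\eta_t(1+K_1)\mathcal E .
\end{aligned}
$$

Suppose $t'>t$ and $t'-t$ is at most the block length. Then $\lambda_{t'}=\lambda_{t+1}$. Also $\bar\alpha_{t'}\le e^{\eta_t\vartheta/16}\bar\alpha_t$, because $a_\tau^{-1/2}\le e^{b_\tau}\le e^{\eta\vartheta/16}$. Using $e^{x/16}(1-x/8)\le1-x/32$ for $x\in[0,1]$, we obtain

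$$
A_{t'}\le(1-\eta_t\vartheta/32)U_t+2\eta_t(1+K_1)\mathcal E .
$$

Induction over blocks gives $U_k\le\max\{A_0,64(1+K_1)\mathcal E/\vartheta\}$. We have $A_0\le K\alpha_T$ and $\|G_k-G^\star\|\le\|B_k\|+L\Delta_k$. Therefore

$$
U_k+\|\Delta_k\|_{L^2}+\|G_k-G^\star\|_{L^2}\le K\mathcal E. \tag{13}
$$

#### A.3.2 Stability over the remaining steps

After time $k$, the posterior covariance of $f$ may be arbitrarily small, so we cannot rely on contraction. We use only that this covariance is positive semidefinite and bounded.

For $k\le t\le T-2$, apply (10) with $\lambda=\lambda_t$, and integrate $\nabla_\lambda F_{t+1}$ from $\lambda_t$ to $\lambda_{t+1}$. This gives

$$
G_{t+1}=G_t+e_t+M_t-\Gamma_t(\lambda_{t+1}-\lambda_t),\qquad0\preceq\Gamma_t\preceq LI, \tag{14}
$$

with $\|e_t\|_{L^2}\le K(r_t^2+\ell_t\varepsilon)$. The symmetric matrix $\Gamma_t$ may depend on the noise at step $t$.

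To separate out the predictor error, let $\nu_k$ be the point of $\Lambda^\star$ nearest to $\lambda_k$, and define

$$
\nu_{t+1}=\Pi_\Lambda[\nu_t+\eta_tG_t],\qquad\omega_t=\lambda_t-\nu_t,\qquad\rho_t=\operatorname{dist}\big(G_t,\mathcal C(\nu_t)\big).
$$

Here $\mathcal C(\nu)$ is the normal cone of $\Lambda$ at $\nu$. Optimality gives $G^\star\in\mathcal C(\nu_k)$, so $\|\rho_k\|_{L^2}\le K\mathcal E$ by (13).

**Lemma 3 (Residual stability).** *For $k\le t\le T$, we have $\|\omega_t\|_{L^2}\le K\mathcal E$. For $k\le t<T$,*

$$
\|\rho_t\|_{L^2}\le K\Big(\mathcal E+\frac{c_b^2}{T-t}+\sqrt{\frac{c_b}N\log\frac T{T-t}}\Big). \tag{15}
$$

*Proof.* Clipping to an interval is monotone and 1-Lipschitz. Each coordinate of $\omega_{t+1}$ is therefore the same coordinate of $\omega_t+\eta_t\xi_t$ times a number in $[0,1]$. Consequently,

$$
\begin{aligned}
\|\omega_{t+1}-\omega_t\|_1&\le\eta_t\|\xi_t\|_1+\|\omega_t+\eta_t\xi_t\|_1-\|\omega_{t+1}\|_1\\
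&\le2\eta_t\|\xi_t\|_1+\|\omega_t\|_1-\|\omega_{t+1}\|_1 .
\end{aligned}
$$

We have $\|\omega_k\|=\Delta_k$ and $\sum_t\eta_t=\eta T$. Telescoping and Assumption 3 give

$$
\Big\|\sum_{t=k}^{T-1}\|\omega_{t+1}-\omega_t\|\Big\|_{L^2}\le\sqrt d\,\big(\|\Delta_k\|_{L^2}+2\eta T\zeta/\alpha_\circ\big)\le K\mathcal E. \tag{16}
$$

This proves the first claim.

There is an $\mathcal F_t$-measurable vector $v_t$ such that

$$
\nu_{t+1}-\nu_t=\eta_tv_t,\qquad\|v_t\|\le\rho_t,\qquad G_t-v_t\in\mathcal C(\nu_{t+1}). \tag{17}
$$

If $\eta_t>0$, the first relation defines $v_t$. The second follows from nonexpansiveness, since $\Pi_\Lambda[\nu_t+\eta_tn]=\nu_t$ for $n\in\mathcal C(\nu_t)$. The third is the optimality condition of the projection. If $\eta_t=0$, take $v_t=G_t-\Pi_{\mathcal C(\nu_t)}G_t$.

For $t\le T-2$, equations (14) and (17) give

$$
\rho_{t+1}\le\|G_{t+1}-G_t+v_t\|\le\|(I-\eta_t\Gamma_t)v_t+M_t\|+\|e_t\|+L\|\omega_{t+1}-\omega_t\| .
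$$

In the absence of errors, this says that $\rho_t$ is nonincreasing. To control the martingale term, note that any $0\preceq\Gamma\preceq I$ satisfies

$$
\|(I-\Gamma)v+M\|^2\le\|v+M\|^2-v^\top\Gamma v-2v^\top\Gamma M\le\|v+M\|^2+\|M\|^2 .
$$

Define

$$
P_t=\rho_k+\sum_{j=k}^{t-1}\big(\|e_j\|+L\|\omega_{j+1}-\omega_j\|\big),\qquad X_t=(\rho_t-P_t)_+ .
$$

Let $\Phi_t$ be the squared distance in $\mathbb R^{2d}$ to the centered ball of radius $P_t$. It is $\mathcal F_t$-measurable and has a 2-Lipschitz gradient. The preceding inequalities give

$$
X_{t+1}^2\le\Phi_t(v_t+M_t,M_t)\le\Phi_t(v_t,0)+\nabla\Phi_t(v_t,0)^\top(M_t,M_t)+2\|M_t\|^2 .
$$

The middle term has conditional mean zero, and $\Phi_t(v_t,0)\le X_t^2$ by (17). Since $X_k=0$, we get $\mathbb EX_t^2\le K\sum_{j<t}r_j/N$. Finally, $\rho_t\le P_t+X_t$, and (15) follows from (6) and (16). ∎

For $k\le t\le T$, (17) gives $\Delta_t\le\|\omega_t\|+\sum_{j=k}^{T-1}\eta_j\rho_j$. Denote the right side of (15) by $\phi(t)$, for $0\le t<T$. It is nondecreasing, and each block takes its step at its first index. Hence

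$$
\sum_{j=k}^{T-1}\eta_j\|\rho_j\|_{L^2}\le\eta\sum_{j<T}\phi(j)\le K\eta T\,\mathcal E .
$$

The last step uses $\sum_{\tau\le T}1/\tau\le\log(eT)$ and $\sum_{\tau\le T}\sqrt{\log(T/\tau)}\le T$. Thus $\|\Delta_t\|_{L^2}\le K(1+\eta T)\mathcal E$ for $t\ge k$. Together with (13), this proves Theorem 1. ∎

### A.4 Primal Convergence: Proof of Theorem 2

For finite $N$, compare the ensemble path with $N$ independent oracle paths, adjoining the same auxiliary noise to both. The initial laws agree. Given the past, both transitions are Gaussian with covariance $bI$. Their means differ by $b/\sqrt a$ times the difference of the scores. By the chain rule, the divergence between the path laws is $N\sum_tb_{T-t}\gamma_t^2/(2a_{T-t})$.

Relative entropy is superadditive with respect to a product reference measure, and the samples are exchangeable. Data processing and (8) therefore give

$$
D_{\rm KL}(p_T\|\widetilde p_T)\le\sum_{t<T}b_{T-t}\gamma_t^2\le2c_b\varepsilon^2+KU_T^2\sum_{t<T}r_t .
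$$

For $N=\infty$, the chain rule for a single path gives the same bound. Now apply $\sum_tr_t\le c_b\log(eT)$ and Theorem 1.

For Lipschitz $f$, the bound following (8) replaces $\sum_tr_t$ by $L_f^2\sum_\tau b_\tau\le L_f^2c_b$. Under (3), we have $\alpha_T\le1/T$, and both $c_b$ and $\eta T$ are $O(\log T)$. This gives (4). ∎

### A.5 Feasibility and Optimality Guarantees

**Lemma 4 (Error at the endpoint).** *Use the noise schedule in (3). Fix $t<T$, $\lambda\in\Lambda$ and $x_t=x$. Run the remaining reverse steps with scores $s_j(x_j|\lambda)+u_j$, where the noise at step $j$ is independent of $(x_j,u_j)$. Every 1-Lipschitz $\varphi:\mathbb R^p\to\mathbb R$ satisfies*

$$
\big|\mathbb E\varphi(x_T)-\mathbb E_{\pi_t(\cdot|x,\lambda)}[\varphi]\big|\le K\Big(\frac{c_b^2}T+\sum_{j=t}^{T-1}\ell_j\,\mathbb E\|u_j\|\Big).
$$

*Proof.* Subtract a constant so that $|\varphi|\le D$ on $\mathcal X$. Summing Lemma 1 over $t\le j\le T-2$ and using (5) bounds $|\mathbb E\varphi_{T-1}(x_{T-1})-\varphi_t(x)|$ by the right side. Since $\sigma_1^2=b_1$, the last step is

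$$
x_T=m_{T-1}(x_{T-1},\lambda)+b_1u_{T-1}/\sqrt{a_1}+\sqrt{b_1}\,\epsilon .
$$

Lemma 5 then gives

$$
\mathbb E|\varphi(x_T)-\varphi_{T-1}(x_{T-1})|\le(1+\sqrt V)\sqrt{pb_1}+\ell_{T-1}\mathbb E\|u_{T-1}\| .
$$

The claim follows from $b_1\le T^{-2}$. ∎

*Proof of Corollary 1.* (a) We have $m_t\in\mathcal X$, so

$$
\|\widehat F_t-f(m_t)\|\le L_f\sigma^2\|s_\theta-s_t\|/\alpha .
$$

Affine maps commute with expectation, so $\|f(m_t)-F_t\|\le2J$. Thus Assumption 3 holds with $\zeta=L_f\varepsilon+2J$, on any schedule.

(b) Condition on $\lambda_t$ and the ensemble at time $t$. The lookahead runs are independent, so their average has variance at most $R^2/N$. To bound their conditional bias, apply Lemma 4 to $v^\top f\circ\Pi_{\mathcal X}$ for unit vectors $v$. By Jensen's inequality and (6),

$$
\|\xi_t\|_{L^2}\le KL_f(c_b^2/T+\varepsilon)+R/\sqrt N .
$$

Substitute this into (4). With blocks of length $\lfloor1/(\eta L)\rfloor$, except possibly the last, there are at most $2\kappa c_bL+1=O(\log T)$ dual steps. Each costs at most $T$ score evaluations per sample. ∎

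**Corollary 2 (Distance to the constrained optimum).** *Under Assumptions 1 and 3 and the choices (3), the 1-Wasserstein distance satisfies*

$$
W_1(p_T,\mu^\star)=\widetilde O\big(T^{-1}+N^{-1/2}+\varepsilon+\zeta\big).
$$

*If $f_0$ and $f$ are Lipschitz, the same rate bounds both $\|[\mathbb Ef(\Pi_{\mathcal X}x_T)]_+\|$ and $|\mathbb Ef_0(\Pi_{\mathcal X}x_T)-\mathbb E_{\mu^\star}f_0|$. Moreover, $W_1(\widetilde p_T,\mu^\star)=\widetilde O(T^{-1})$.*

*Proof.* Apply Lemma 4 conditionally on $x_0$, with $t=0$ and $\lambda=\lambda^\star$. Use (11) to compare $\pi_0$ with $\mu^\star$. By Kantorovich–Rubinstein duality,

$$
W_1(p_T,\mu^\star)\le K\Big(\alpha_T+\frac{c_b^2}T+\sum_{j<T}\ell_j\gamma_j\Big).
$$

By (8), $\ell_j\gamma_j\le\ell_j\varepsilon+Kr_jA_j$, so Theorem 1 gives the first claim. For the oracle, the sum is absent. The remaining claims follow because $\Pi_{\mathcal X}$ is 1-Lipschitz and $\mathbb E_{\mu^\star}[f]\preceq0$. ∎

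### A.6 Lower Bound: Proof of Theorem 3

Let $w=10^{-4}\lambda_{\max}^{-2}$, $\mathcal X=[-1,1]\times[-w,w]$ and $\beta=1$. Write $y=(y^{(1)},y^{(2)})$, and set

$$
f_0(y)=-3\big(y^{(2)}/w\big)^2,\qquad f(y)=y^{(1)}+3\big(y^{(2)}/w\big)^2-c,\qquad c=2-\coth1>0.68 .
$$

At $\lambda=1$, the Gibbs density is proportional to $e^{-y^{(1)}}$, and $\mathbb E[f]=(1-\coth1)+1-c=0$. Hence $\lambda^\star=1$ and

$$
\mu^\star\big(y^{(1)}>0\big)=\frac1{1+e}<0.27 .
$$

Slater's condition holds because $f<0$ near the origin. The variance of $f$ under $\mu_\lambda$ is positive and continuous in $\lambda$, so $g$ is strongly concave on $\Lambda$.

Every $\mu_\lambda$ is a product measure, and the multipliers are deterministic. The two coordinates therefore evolve as separate Markov chains. At $\lambda=0$, both chains are symmetric about zero.

*The multiplier stays at zero until the noise is small.* Suppose $\lambda_0=\dots=\lambda_t=0$ and $\bar\sigma_t^2\ge5w$. Symmetry gives $\mathbb E[m_t^{(1)}]=0$. The function $m_t^{(2)}$ is odd in $z^{(2)}$. Its derivative is a posterior variance, which is at most $w^2$. Thus $|m_t^{(2)}|\le w^2|z^{(2)}|$.

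The identity (12) holds for every schedule and gives

$$
\|z_t^{(2)}\|_{L^2}\le\sqrt{S_t}/\bar\sigma_t+wS_t\le2/\bar\sigma_t^2 .
$$

It follows that

$$
\mathbb E_{p_t}[f(m_t)]\le\frac{12w^2}{\bar\sigma_t^4}-c\le\frac{12}{25}-c<0 .
$$

So $\lambda_{t+1}=0$, whatever the value of $\eta_t\ge0$. By induction, $\lambda_t=0$ whenever $\bar\sigma_t^2\ge5w$.

*The remaining steps barely affect the first coordinate.* The posterior of $y^{(1)}$ is a Gaussian of precision $S_t$ restricted to an interval, so its variance is at most $1/S_t$. Changing the multiplier from $0$ to $\lambda$ therefore changes the first coordinate of the score by at most

$$
\frac{\alpha}{\sigma^2}\cdot\frac{\lambda}{S_t}=\frac\lambda\alpha .
$$

Let $\tau_0\in\{0,\dots,T\}$ be the largest index with $\sigma_{\tau_0}^2<5w$. For $1\le\tau\le\tau_0$, we have $a_\tau\ge\alpha_{\tau_0}^2\ge1/2$ and $b_\tau/\alpha_\tau^2=\alpha_\tau^{-2}-\alpha_{\tau-1}^{-2}$. By the chain rule, the divergence of the first-coordinate chain from its version with $\lambda\equiv0$ is at most

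$$
\sum_{\tau=1}^{\tau_0}\frac{b_\tau\lambda_{\max}^2}{2a_\tau\alpha_\tau^2}\le\lambda_{\max}^2\big(\alpha_{\tau_0}^{-2}-1\big)\le10\lambda_{\max}^2w=10^{-3}.
$$

The chain with $\lambda\equiv0$ ends at a positive value with probability $1/2$. Pinsker's inequality gives

$$
p_T\big(x^{(1)}>0\big)\ge\tfrac12-\sqrt{10^{-3}/2}>0.47 .
$$

Hence $\mathrm{TV}(p_T,\mu^\star)\ge1/5$.

On the geometric schedule, Corollary 2 shows that $\widetilde p_T$ converges weakly to $\mu^\star$. Thus $\widetilde p_T(x^{(1)}>0)\to1/(1+e)$. A second application of Pinsker's inequality gives $\liminf_T D_{\rm KL}(p_T\|\widetilde p_T)\ge2/25$. ∎

### A.7 Additional Lemmas

**Lemma 5 (Posterior variance).** *Let $\Omega=2(\|f_0\|_\infty+R\sqrt d\,\lambda_{\max})/\beta$ and $V=D^2+2\Omega+4$. For all $t<T$, $x\in\mathbb R^p$, $\lambda\in\Lambda$ and 1-Lipschitz $\varphi:\mathcal X\to\mathbb R$,*

$$
\operatorname{Var}_{\pi_t(\cdot|x,\lambda)}(\varphi)\le V\bar\sigma_t^2 .
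$$

*Proof.* Let $\pi^\circ$ be $\mathcal N(z/S_t,I/S_t)$ conditioned on $\mathcal X$. A Gaussian conditioned on a convex set is the image of that Gaussian under a 1-Lipschitz map (Caffarelli, 2000). Gaussian concentration therefore gives

$$
\pi^\circ\big((\varphi-\mathbb E_{\pi^\circ}\varphi)^2\ge u\big)\le2e^{-S_tu/2}.
$$

The energy has oscillation at most $\Omega$, so $d\pi_t/d\pi^\circ\le e^\Omega$. Hence

$$
\operatorname{Var}_{\pi_t}(\varphi)\le\int_0^\infty\min\{1,2e^{\Omega-S_tu/2}\}\,du\le\frac{2\Omega+4}{S_t}.
$$

The variance is also at most $D^2$. Combining the two bounds gives $(1+S_t)\operatorname{Var}_{\pi_t}(\varphi)\le V$, and $1+S_t=\bar\sigma_t^{-2}$. ∎

*Proof of Proposition 1.* We use the self-concordance argument of Bach (2010), followed by Hoffman's bound. Fix $\lambda^\star\in\Lambda^\star$ and $\lambda\in\Lambda$. Put $v=\lambda-\lambda^\star$ and $q=2R\|v\|/\beta$.

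For $u\in[0,1]$, the density of $\mu_{\lambda^\star+uv}$ relative to $\mu^\star$ is at least $e^{-uq}$. Hence $\operatorname{Cov}_{\mu_{\lambda^\star+uv}}(f)\succeq e^{-uq}\Sigma$. Taylor's formula and $\int_0^1(1-u)e^{-uq}du\ge1/(2+q)$ give

$$
g^\star-g(\lambda)\ge-v^\top G^\star+\frac{v^\top\Sigma v}{2(\beta+R\sqrt d\,\lambda_{\max})}. \tag{18}
$$

The first term is nonnegative by optimality of $\lambda^\star$. This proves the claim when $\Sigma$ is nonsingular.

In general, both terms in (18) vanish on $\Lambda^\star$. Conversely, if both vanish, then $v^\top f=0$ almost everywhere, so $g(\lambda)=g^\star$. Thus $\Lambda^\star$ is the polyhedron cut out of $\Lambda$ by $\Sigma^{1/2}v=0$ and $v^\top G^\star=0$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. Therefore

$$
\operatorname{dist}^2(\lambda,\Lambda^\star)\le C\big(v^\top\Sigma v+(v^\top G^\star)^2\big)\qquad\text{on }\Lambda .
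$$

Since $0\le-v^\top G^\star\le R\sqrt d\,\lambda_{\max}$, the right side is at most a constant multiple of the right side of (18). This gives some $\vartheta>0$, which we may decrease so that $\vartheta\le L$. ∎
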